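# CONVEX SMOOTHERS, SATURATION AND SPECTRAL ESTIMATION

Claude

*Autonomous unpublished manuscript*

A periodic smoothing spline of order $\nu$ estimates a very smooth function with mean squared error of order $n^{-4\nu/(4\nu+1)}$. For equally spaced data, with independent, identically distributed errors of finite variance and Fisher information, this rate is shown to be a barrier for every convex penalty of order $\nu$, however nonlinear or spatially varying. It is also a barrier for posterior means under log-concave Markov priors of order $\nu$, computed from a normal likelihood of bounded variance, and for averages of all these smoothers. It appears on every $(\nu+1)$-dimensional space of trigonometric polynomials. If one of $N$ such smoothers may be chosen from the data, the best risk over a Sobolev ball of order $s\ge2\nu$ has exact order $n^{-4\nu/(4\nu+1)}(1+\log N)^{-2(s-2\nu)/(4\nu+1)}$, for $\log N$ up to a small multiple of $n^{1/(2s+1)}$. The same lower bound is proven for estimates of the spectral density of a stationary Gaussian sequence that smooth the periodogram, smooth its logarithm, or penalize Whittle's likelihood.

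*AMS subject classifications.* Primary 62G08, 62M15; secondary 41A40.

*Key words and phrases.* Saturation, smoothing splines, convex penalties, Markov priors, spectral density estimation.

**1. Introduction.** Cogburn and Davis [5] found that the periodic smoothing spline built on a differential operator $L$ of order $\nu$ has saturation $2\nu$. Its mean squared error improves with the smoothness of the unknown function until $2\nu$ derivatives are reached, and then stays at order $n^{-4\nu/(4\nu+1)}$. They remarked that a more general $L$ might be useful, given enough information to choose it. Since then the penalty has been allowed to vary with position [19], to be non-quadratic [9], [17], or to be a shape constraint [7]. This paper asks whether any such change can raise the saturation while the order stays at $\nu$, and how much information the choice of penalty would have to carry.

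The available saturation theorems concern a fixed quadratic penalty with a scalar multiplier. See Rice and Rosenblatt [14] for splines, Neubauer [11] for Tikhonov regularization, and Li, Zhang and Lin [8], who treat general kernels and random designs. Their proofs depend on the linearity of the estimator. A lower bound for a whole class of convex penalties was obtained by Celentano and Montanari [3], for permutation invariant penalties in a linear model with Gaussian design. It does not concern smoothness or order.

Here it is shown that, on an equally spaced lattice in one dimension, saturation follows from order and convexity alone. The errors are taken to be independent and identically distributed, with finite variance and Fisher information. For example, a second order penalty can estimate $b\cos x+c\sin x$ with mean squared error $O(1/n)$, but no convex second order penalty estimates almost every $a+b\cos x+c\sin x$ faster than $n^{-8/9}$. The smoothers are defined in Section 2, and the lower bound is prepared in Section 3 and proven in Section 4. Section 5 finds the exact order of the gain from choosing the smoother after seeing the data. Section 6 treats Gaussian time series.

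Functions of period $2\pi$ are identified with their values at $x_j=2\pi j/n$, with $j$ taken modulo $n$. Products of vectors are coordinatewise, and
$$\langle u,v\rangle=\frac1n\sum_{j=1}^n u_jv_j,\qquad \|u\|^2=\langle u,u\rangle .$$
The order $\nu\ge1$ is fixed. The letters $c,C$ denote positive constants, which never depend on $n$ or on the smoother.

**2. Convex smoothers.** A *penalty of order* $\nu$ is a function on $\mathbb R^n$ of the form
$$J(g)=\inf_{\sigma_1,\dots,\sigma_n\in\mathbb R^\nu}\ \sum_{j=1}^n\varphi_j(\sigma_{j-1},g_j,\sigma_j). \tag{1}$$
The $\varphi_j$ are arbitrary convex functions with values in $(-\infty,\infty]$, and they may depend on $n$. We require only that $J$ be somewhere finite and nowhere $-\infty$.

Taking $\sigma_j=(g_{j-\nu+1},\dots,g_j)$ gives every sum of convex terms
$$J(g)=\sum_j\varphi_j(g_{j-\nu},\dots,g_j). \tag{2}$$
This covers difference penalties, trend filtering of degree $\nu-1$, and monotone and convex regression. Taking $\sigma_j=(g(x_j),\dots,g^{(\nu-1)}(x_j))$ gives the penalties $\int\Phi(x,g,\dots,g^{(\nu)})\,dx$ with $\Phi(x,\cdot)$ convex and nonnegative. Among these are all the lattice smoothing splines of [5]. Non-periodic penalties are included, since any $\varphi_j$ may vanish.

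There are two kinds of *elementary smoother* of order $\nu$.

(a) For $J$ as in (1), let
$$e(y)=\inf_g\{\tfrac12\|y-g\|^2+J(g)\},$$
and let $T(y)$ be the minimizer. If the infimum is not attained, $T(y)$ is the common limit of the minimizing sequences.

(b) For $J$ as in (2) and finite on an open set, let
$$e(y)=-\kappa\log\int\exp\{-(\tfrac12\|y-g\|^2+J(g))/\kappa\}\,dg,$$
and let $T(y)$ be the mean of the density proportional to the integrand. Here $\kappa=\tau/n$ and $0<\tau\le\tau_0$, with $\tau_0$ a fixed constant. This is the posterior mean for a normal likelihood of variance $\tau$ and a possibly improper Markov prior with log-concave factors.

A *convex smoother of order* $\nu$ is a finite average $T=\sum_S\pi_SS$ of elementary smoothers $S$, with nonrandom weights $\pi_S\ge0$ of sum one. For it we put $e=\sum_S\pi_Se_S$. A subscript $S$ will always refer to the component $S$.

The function $e$ is convex. In case (b) this is Prékopa's theorem [13], that a marginal of a log-concave function is log-concave. The function $\frac12\|y\|^2-e(y)$ is also convex, being a supremum of affine functions or the logarithm of a Laplace transform, and its gradient is $T$. Write
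$$p(y)=\nabla e(y)=y-T(y),\qquad D(y',y)=e(y')-e(y)-\langle p(y),y'-y\rangle .$$
These two convexity properties imply the standard inequalities ([1], Chapter 18)
$$\tfrac12\|p(y')-p(y)\|^2\le D(y',y)\le\tfrac12\|y'-y\|^2, \tag{3}$$
$$\|T(y')-T(y)\|^2\le\langle T(y')-T(y),y'-y\rangle . \tag{4}$$

The order of the smoother is used only through the next lemma. It says that if $e$ is nearly affine on a simplex, then it is nearly affine in many directions made by cutting the simplex into pieces and splicing them.

LEMMA 1. *Let $T$ be elementary. Divide the lattice into $Q\ge3$ arcs $I$, each of at least $\nu$ points. Let $y^0,\dots,y^{\nu+1}$ have mean $\bar y$, and put*
$$\Gamma=\frac1{\nu+2}\sum_ie(y^i)-e(\bar y).$$
*For an array $(\lambda_{I,i})$ with $\sum_i\lambda_{I,i}=0$ for each $I$, let $w$ equal $\sum_i\lambda_{I,i}y^i$ on $I$. There are $\nu Q$ homogeneous linear equations in the array such that every solution with all $|\lambda_{I,i}|\le1/(2\nu+4)$ satisfies*
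$$e(\bar y+w)+e(\bar y-w)-2e(\bar y)\le2\Gamma+CQ/n .$$

PROOF. In case (a), let $\sigma$ stand for all the variables $g_j,\sigma_j$, and group the terms of the criterion by arcs. Then $e(y)=\inf_\sigma H(y,\sigma)$, where $H=\sum_IH_I$. Each $H_I$ is a convex function of $y|_I$ and of some of the variables $\sigma$. Two adjacent arcs have $\nu$ variables in common, and other pairs of arcs have none.

In case (b), let $\sigma\in\mathbb R^{\nu Q}$ consist of the last $\nu$ values of $g$ on each arc, and integrate out the other values arc by arc. By Prékopa's theorem,
$$e(y)=-\kappa\log\int\exp\{-H(y,\sigma)/\kappa\}\,d\sigma$$
with $H$ of the same form. In both cases put $e_0(y)=\inf_\sigma H(y,\sigma)$. This is finite in case (b) as well, since each $\varphi_j$ dominates an affine function. Define $\Gamma_0$ from $e_0$ as $\Gamma$ is defined from $e$.

Choose $\sigma^i$ with $H(y^i,\sigma^i)\le e_0(y^i)+1/n$. The equations are that, for adjacent arcs $I$ and $I'$, the vectors $\sum_i\lambda_{I,i}\sigma^i$ and $\sum_i\lambda_{I',i}\sigma^i$ agree in the $\nu$ common variables. When they hold, we may consistently define $\sigma^\pm$ to be
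$$\sum_i\Big(\frac1{\nu+2}\pm2\lambda_{I,i}\Big)\sigma^i$$
in the variables of $H_I$. These are convex combinations, and the same combinations of the $y^i$ give $\bar y\pm2w$ on $I$. Apply the convexity of each $H_I$, and add over $I$ and the two signs. The terms in $\lambda$ cancel, leaving
$$e_0(\bar y+2w)+e_0(\bar y-2w)-2e_0(\bar y)\le2\Gamma_0+2/n. \tag{5}$$
In case (a), $e=e_0$ and the lemma follows by convexity.

In case (b), put $\kappa'=\kappa\nu Q\log2$ and
$$e_1(y)=-\kappa\log\int\exp\{-H(y,\sigma)/2\kappa\}\,d\sigma .$$
This function is convex. Since $H\ge e_0$, we have $e_1\le e-\frac12e_0$. Exponentiate the inequality
$$H\Big(\frac{y+y'}2,\frac{\sigma+\sigma'}2\Big)\le\tfrac12H(y,\sigma)+\tfrac12H(y',\sigma'),$$
integrate over $\sigma$, and optimize over $\sigma'$. The result is
$$e\Big(\frac{y+y'}2\Big)\le e_1(y)+\tfrac12e_0(y')+\kappa'. \tag{6}$$
With $y'=y$ this gives $e_1\ge e-\frac12e_0-\kappa'$. The convexity of $e_1$ therefore implies $\Gamma_0\le2\Gamma+2\kappa'$. With $y=\bar y$ and $y'=\bar y\pm2w$, (6) gives
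$$e(\bar y\pm w)-e(\bar y)\le\tfrac12\{e_0(\bar y\pm2w)-e_0(\bar y)\}+\kappa'.$$
Adding and using (5), we obtain the bound $2\Gamma+4\kappa'+1/n$. Since $\kappa\le\tau_0/n$, the proof is complete.

**3. Local perturbations.** Fix infinitely differentiable functions $h_0,\dots,h_\nu$ of period $2\pi$ whose Wronskian is not identically zero. Fix a closed interval $\Lambda\subset(0,2\pi)$, of positive length, on which the Wronskian does not vanish. Constants may depend on these choices.

Divide $[0,2\pi)$ into $k\le n$ equal *cells*, and put $K=(\nu+1)k$. A vector $\theta\in\mathbb R^K$ has one block of $\nu+1$ coordinates for each cell. For $R>0$ let
$$v_\theta(x)=R\sum_{i=0}^\nu\theta_ih_i(kx), \tag{7}$$
where $(\theta_0,\dots,\theta_\nu)$ is the block of the cell containing $x$. On $\mathbb R^K$ we use ordinary Lebesgue measure, but the inner product $(\theta,\theta')$ is the usual one divided by $K$, and $|\theta|^2=(\theta,\theta)$. Then $\|v_\theta\|\le CR|\theta|$. Define $\Pi u\in\mathbb R^K$ by $(\Pi u,\theta)=\langle u,v_\theta\rangle$, so that $|\Pi u|\le CR\|u\|$.

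Let $q\ge2\nu$ be an integer and put $M=kq$. In this section $q$ and $n/M$ are assumed to exceed suitable constants. In each cell, inside the part where $kx\in\Lambda$ modulo $2\pi$, mark $q$ consecutive arcs of $(2\nu+1)\ell$ lattice points. Here $\ell=\lfloor c_0n/M\rfloor$, with $c_0$ a constant small enough for the arcs to fit. Cut each marked arc into $2\nu+1$ pieces of $\ell$ points, and call the odd-numbered pieces *windows*. There are $m=(\nu+1)M$ windows in all.

A *system of weights* is a set of numbers $d_j\ge0$ with average one on each window. The weighted average of $w$ over the $l$th window is
$$\mu_l(w)=\ell^{-1}\sum_{j\text{ in window }l}d_jw_j .$$

LEMMA 2. *For any system of weights there is a linear map $\chi\mapsto w_\chi$ from $\mathbb R^m$ to $\mathbb R^n$ with $\mu_l(w_\chi)=\chi_l$ for all $l$. The vector $w_\chi$ vanishes off the marked arcs. On each marked arc it has the form $\sum_i\beta_ih_i(kx)$, where $\beta$ depends only on the $\chi_l$ of that arc. If $\chi\in[-1,1]^m$, then $|w_\chi|\le C$ everywhere and $|\beta_i|\le Cq^\nu$.*

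PROOF. On one arc write $kx=x^*+\Delta u$, where $0\le u<1$ and $\Delta=2\pi k(2\nu+1)\ell/n$ is of exact order $1/q$. Let $0\le j\le\nu$. As the Wronskian is bounded away from zero, some combination of the $h_i$, with coefficients $O(\Delta^{-j})$, has the same derivatives at $u=0$ as $u^j$, through order $\nu$. By Taylor's theorem it equals $u^j+O(\Delta)$ on the arc.

The determinant of the matrix $(\mu_l(u^j))$ is an average of Vandermonde determinants whose nodes are increasing and at least $1/(2\nu+1)$ apart. It is thus bounded below, whatever the weights. For large $q$, the matrix of window averages of the $\nu+1$ combinations therefore has a bounded inverse, and the lemma follows.

LEMMA 3. *For each $\delta>0$ there is $c_\delta>0$ with the following property. Let $T=\sum\pi_SS$ be a convex smoother of order $\nu$, and let $y\in\mathbb R^n$ and $t>0$. Suppose $D(y+v_\theta,y)\le\gamma$ for all $\theta$ in a set $\Theta\subset\{|\theta|\le t\}$ of volume at least $(\delta t)^K$. Put $a=c_\delta Rtq^{-\nu}$. Then, for any system of weights, there are $\bar\theta$ with $|\bar\theta|\le t$, and subspaces $V_S\subset\mathbb R^m$ of dimension at least $M/4$, such that*
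$$\sum_S\pi_S\sup_{\chi\in V_S\cap[-1,1]^m}D_S(y+v_{\bar\theta}+aw_\chi,\,y)\le2\gamma+CM/n .$$

PROOF. We first find a suitable simplex with vertices in $\Theta$. Draw $\theta^0,\dots,\theta^{\nu+1}$ with independent $N(0,t^2)$ coordinates. On $\{|\theta|\le t\}$ the density of each is at least $(5t)^{-K}$. Hence all of them fall in $\Theta$ with probability at least $(\delta/5)^{(\nu+2)K}$.

For each cell, form the square matrix whose columns are the blocks of $\theta^i-\theta^0$, $1\le i\le\nu+1$. Call the cell *regular* if the least singular value of this matrix is at least $\delta_1t$. The cells fail to be regular independently, with a probability $\pi_1$ that depends only on $\nu$ and $\delta_1$ and tends to zero with $\delta_1$. At least half of them fail with probability at most $2^k\pi_1^{k/2}$. Choose $\delta_1$ so that
$$2\pi_1^{1/2}<(\delta/5)^{(\nu+1)(\nu+2)}.$$
Then there are points $\theta^i\in\Theta$ for which $k'\ge k/2$ cells are regular. Let $\bar\theta$ be their mean.

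Apply Lemma 1 to $S$ and to $y^i=y+v_{\theta^i}$. For the partition take the marked arcs of the regular cells and the $k'$ gaps that remain, so that $Q=k'(q+1)\le2M$. Suppose $\chi$ vanishes outside the regular cells. Then $aw_\chi$ is the vector $w$ of Lemma 1 for an array that is linear in $\chi$ and zero on the gaps. If $\chi\in[-1,1]^m$, Lemma 2 shows that
$$|\lambda_{I,i}|\le\frac{Caq^\nu}{R\delta_1t}=\frac{Cc_\delta}{\delta_1},$$
which is at most $1/(2\nu+4)$ for small $c_\delta$. Let $V_S$ consist of those $\chi$, vanishing outside the regular cells, whose arrays solve the equations of Lemma 1. Then
$$\dim V_S\ge(\nu+1)k'q-\nu k'(q+1)=k'(q-\nu)\ge M/4 .$$

For $\chi\in V_S\cap[-1,1]^m$ and $w=aw_\chi$, Lemma 1 gives
$$D_S(\bar y+w,y)+D_S(\bar y-w,y)\le2\Gamma_S+2D_S(\bar y,y)+\frac{CM}n=\frac2{\nu+2}\sum_iD_S(y^i,y)+\frac{CM}n .$$
Drop the nonnegative term $D_S(\bar y-w,y)$, take the supremum over $\chi$, and average over $S$. This completes the proof.

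For subspaces $V_S$ of dimension at least $M/4$, and $z\in\mathbb R^m$, put
$$\Psi_S(z)=\sup_{\chi\in V_S\cap[-1,1]^m}\sum_lz_l\chi_l,\qquad\Psi=\sum_S\pi_S\Psi_S .$$

LEMMA 4. *If $0<\eta\le1$, the set of $z$ with $\sum z_l^2\le4A^2M$ and $\Psi(z)\le\eta M$ has volume at most $C^M\eta^{M/4}$, where $C$ depends only on $A$ and $\nu$.*

PROOF. For $z$ in this set, the $S$ with $\Psi_S(z)\le2\eta M$ have total weight at least $\frac12$. By Fubini's theorem it is enough to treat one $S$, with the bound $2\eta M$. Let $m'=\dim V_S$.

By the Hahn–Banach theorem, $z$ has the same projection on $V_S$ as some vector of $\ell_1$ norm at most $2\eta M$. The projection thus lies in the convex hull of a fixed symmetric set of at most $2m$ points, each of length at most $2\eta M$. By Carathéodory's theorem, this hull is covered by at most $4^m$ simplices with one vertex at the origin and the others among these points. Each has volume at most
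$$(2\eta M)^{m'}/m'!\le\eta^{M/4}\exp(2M).$$
The component of $z$ orthogonal to $V_S$ lies in a ball of radius $2AM^{1/2}$. In any dimension this ball has volume at most $\exp(4\pi A^2M)$, because $\exp(-\pi\sum x_i^2)$ has integral one. Multiplying these bounds proves the lemma.

**4. Saturation.** Two models are treated together. The *additive model* is
$$y_j=f(x_j)+\xi_j, \tag{8}$$
where the $\xi_j$ are independent and have a fixed common law, with mean zero, finite variance, and an absolutely continuous density of finite Fisher information. The *multiplicative model*, needed for the periodogram, is
$$y_j=f(x_j)U_j=f(x_j)(1+\xi_j), \tag{9}$$
where the $U_j$ are independent standard exponential variables.

Let $f=f_\theta=f_0+v_\theta$, where $f_0$ is any given function and $\theta$ is uniform on $[-1,1]^K$, independently of $\xi$. In (9) we assume that $\frac12\le f_\theta\le2$ for all such $\theta$. Put $\zeta=y-f_\theta$. Let $\xi^*=0$ in (8) and $\xi^*=\xi$ in (9), so that adding $v$ to $f$ adds $v+\xi^*v$ to $y$. Write $\varepsilon=(M/n)^{1/2}$.

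We separate one coordinate of the noise in each window. A bar will denote the ordinary average over a window. Let $\mathscr F$ be generated by $\theta$, the $\xi_j$ outside the windows, and, inside each window, the differences $\xi_j-\bar\xi$ in (8) or the ratios $U_j/\bar U$ in (9). On the $l$th window put
$$y^\circ=y-\bar\xi,\quad d=1,\quad z_l=\ell^{1/2}\bar\xi\qquad\text{in (8)},$$
$$y^\circ=y/\bar U,\quad d=y^\circ/\overline{y^\circ},\quad z_l=\ell^{1/2}\,\bar\xi\;\overline{y^\circ}\qquad\text{in (9)}.$$
Off the windows put $y^\circ=y$. Then $y^\circ$ and the system of weights $d$ are $\mathscr F$-measurable, and $y=y^\circ+\ell^{-1/2}z_ld$ on the $l$th window. If $y$ and $y'$ differ only in the coordinates $z$, it follows that
$$\langle y'-y,w_\chi\rangle=\frac{\ell^{1/2}}n\sum_l(z_l'-z_l)\chi_l . \tag{10}$$

LEMMA 5. *Let $k\le n^{1/4}$. For each $\alpha>0$ there are a constant $A\ge1$ and an event $\Omega$, of probability at least $1-\alpha/2$, on which*

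(i) *$|\Pi\zeta|\le AR\varepsilon$, and $|\Pi(\xi^*u)|\le AR\|u\|$ for all $u$;*

(ii) *$\|y-y^\circ\|\le A\varepsilon$ and $\sum z_l^2\le A^2M$;*

(iii) *the conditional density of $z$ given $\mathscr F$ is bounded by $A^m$.*

PROOF. Summing over an orthonormal basis of $\mathbb R^K$ gives $E|\Pi\zeta|^2\le CR^2K/n\le CR^2\varepsilon^2$. Also $E\|y-y^\circ\|^2\le C\varepsilon^2$ and $E\sum z_l^2\le CM$. In (9) this uses the independence of $\bar U$ and the ratios, together with $E(U_j/\bar U)^2\le2$ and $\frac12\le\overline{y^\circ}\le2$. Markov's inequality now gives (ii) and the first half of (i).

The second half of (i) holds when the average of $(\xi^*)^2$ over each cell is bounded by a suitable multiple of $A^2$. Since $k^2\le n$, Chebyshev's inequality makes this as likely as we please.

Given $\mathscr F$, the $z_l$ are independent. Let $F_l$ be the supremum of the conditional density of $z_l$. In (9), $F_l\le C$, by Stirling's formula for the gamma density. In (8), rotate the coordinates of the window so that $z_l$ is the first, and let $F(z_l,u)$ be the joint density. Then
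$$EF_l=\int\sup_{z_l}F(z_l,u)\,du\le\iint\Big|\frac{\partial F}{\partial z_l}\Big|\,dz_l\,du .$$
The last integral is the first absolute moment of $\ell^{-1/2}$ times a sum of $\ell$ independent scores. It is at most the square root of the Fisher information. In both models, then, $m^{-1}\sum F_l\le A$ with high probability. The inequality of arithmetic and geometric means gives (iii).

THEOREM 1. *In either model, for each $0<\alpha<1$ there are constants $c,C$ with the following property. Suppose $R\le1$, $k\le n^{1/4}$ and $R^2n/k\ge C$. Then for any convex smoothers $T_1,\dots,T_N$ of order $\nu$, with $\log N\le k$,*
$$P\Big\{\min_{i\le N}\|T_i(y)-f_\theta\|^2\le c\,\frac kn\Big(\frac{R^2n}k\Big)^{1/(4\nu+1)}\Big\}\le\alpha .$$
*The constants depend only on $\alpha$, $\nu$, $\tau_0$, the $h_i$ and the law of the errors.*

PROOF. Take $A$ from Lemma 5. Two small constants will be chosen, first $\delta$ and then $\eta$. The constants $C,C_1,C_2$ in the proof do not depend on $\eta$. Let $q$ be the largest integer with $q^{4\nu+1}\le\eta^4R^2n/k$, and put
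$$t=\eta q^{-\nu},\qquad a=c_\delta Rtq^{-\nu}.$$
Then
$$\varepsilon\le Rt^2=\eta a/c_\delta . \tag{11}$$
The lower bound on $R^2n/k$ is chosen last. It makes $q$, and with it $n/M\ge q^4$, as large as we wish.

Fix a convex smoother $T$. Put $r=T(y)-f_\theta$ and $G=\Omega\cap\{\|r\|\le\eta^2\varepsilon\}$. The event $\Omega$ does not involve $T$, and $\eta^4\varepsilon^2$ has the order stated in the theorem. It is therefore enough to prove that $P(G)\le\frac12\alpha\exp(-k)$.

Write $p=p(y)=\zeta-r$ and $b=\Pi(p+\xi^*r)$. By Lemma 5(i), on $G$,
$$|\Pi p|\le\rho,\qquad|b|\le\rho,\qquad\text{where }\rho=C_1R\varepsilon . \tag{12}$$

*First vary the function, keeping the noise fixed.* Let primes refer to a second parameter $\theta'$. Put $v=v_{\theta'-\theta}$ and $u=\xi^*v$, so that $y'=y+v+u$ and $p'-p=u-(r'-r)$. By (3),
$$e(y+v)\le e(y')-\langle p',u\rangle+\tfrac12\|u\|^2,$$
$$e(y)\ge e(y')-\langle p',v+u\rangle+\tfrac12\|p'-p\|^2 .$$
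Subtract, and use $\frac12\|u\|^2-\frac12\|p'-p\|^2\le\langle u,r'-r\rangle$. This gives
$$0\le D(y+v,y)\le\langle p'-p,v\rangle+\langle u,r'-r\rangle=(b'-b,\theta'-\theta). \tag{13}$$

Thus $b$ is a monotone function of $\theta$, and we use Minty's device [10] of parametrizing its graph by $\theta+b/\rho$. On $G$ this vector lies in the ball of radius 2. Partition that ball into at most $(9/t)^K$ Borel sets of diameter at most $t$. For fixed $\xi$, classify the $\theta$ for which $G$ occurs by the set that contains $\theta+b/\rho$. Two members of one class satisfy
$$|\theta'-\theta|^2+\frac2\rho(b'-b,\theta'-\theta)\le t^2 .$$
By (13), $|\theta'-\theta|\le t$ and $D(y+v_{\theta'-\theta},y)\le\rho t^2/2$.

Discard the classes of volume less than $(\delta t)^K$. The probability discarded is at most $(9\delta/2)^K$, and we choose $\delta$ to make this at most $\frac14\alpha\exp(-k)$ for all $k$. Let $G'$ be the rest of $G$. At every point of $G'$, the hypothesis of Lemma 3 holds with $\gamma=\rho t^2/2$, the set $\Theta$ being the class of $\theta$ translated by $-\theta$.

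*Next vary the noise, keeping the function fixed.* Condition on $\mathscr F$, so that only $z$ is free. Partition the ball of radius $\rho$ in $\mathbb R^K$ into at most $(9/t)^K$ Borel sets of diameter at most $\rho t$. Classify the $z$ for which $G'$ occurs by the set that contains $\Pi p$.

Fix one point $z$ of a class, with data $y$, and apply Lemma 3 at $y$ with the weights $d$. Let $z'$, with data $y'$, be any point of the same class. For every $Y$ we have
$$\langle p_S(y')-p_S(y),Y-y\rangle=D_S(Y,y)+D_S(y,y')-D_S(Y,y')\le D_S(Y,y)+D_S(y,y'). \tag{14}$$
By (3) and Lemma 5(ii), $D_S(y,y')\le2A^2\varepsilon^2$. Take $Y=y+v_{\bar\theta}+aw_\chi$ with $\chi\in V_S\cap[-1,1]^m$. Since $p_S(y)=y-S(y)$ and $\|w_\chi\|\le C$, we obtain
$$a\langle y'-y,w_\chi\rangle\le D_S(Y,y)+2A^2\varepsilon^2-\langle p_S(y')-p_S(y),v_{\bar\theta}\rangle+Ca\|S(y')-S(y)\| .$$

Take the supremum over $\chi$ and average over $S$. By (10), the left side becomes $a\ell^{1/2}n^{-1}\Psi(z'-z)$. On the right, the first term becomes at most $\rho t^2+C\varepsilon^2$, by Lemma 3. The third becomes $-(\Pi p'-\Pi p,\bar\theta)$, which is at most $\rho t^2$ because $z$ and $z'$ lie in one class. For the fourth, (4) gives
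$$\sum_S\pi_S\|S(y')-S(y)\|^2\le\langle r'-r,y'-y\rangle\le4A\eta^2\varepsilon^2 .$$
Using (11) and (12), we conclude that
$$a\ell^{1/2}n^{-1}\Psi(z'-z)\le C(\rho t^2+\varepsilon^2+a\eta\varepsilon)\le Ca\eta\varepsilon .$$
Since $\ell^{1/2}/n\ge c\varepsilon/M$, it follows that
$$\Psi(z'-z)\le C_2\eta M . \tag{15}$$

Also $\sum(z_l'-z_l)^2\le4A^2M$. By Lemma 4 and Lemma 5(iii), the class has conditional probability at most $A^mC^M(C_2\eta)^{M/4}$. Choose $\eta$ to make this at most $\exp(-M)$. Summing over the classes,
$$P(G')\le(9/t)^K\exp(-M)=\{(9q^\nu/\eta)^{\nu+1}\exp(-q)\}^k .$$
For large $q$ this is at most $\frac14\alpha\exp(-k)$, and the theorem is proven.

COROLLARY 1. *In the additive model let $f_\theta=f_0+\sum_{i=0}^\nu\theta_ih_i$, where the $h_i$ are linearly independent trigonometric polynomials, or any other functions as in Section 3. Let $T_n$ be any sequence of convex smoothers of order $\nu$. For large $n$, the average of $E_\theta\|T_n(y)-f_\theta\|^2$ over any translate of $[-1,1]^{\nu+1}$ is at least $cn^{-4\nu/(4\nu+1)}$. Moreover, for almost every $\theta\in\mathbb R^{\nu+1}$,*
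$$\limsup_{n\to\infty}n^{4\nu/(4\nu+1)}E_\theta\|T_n(y)-f_\theta\|^2>0 .$$

PROOF. The Wronskian of linearly independent analytic functions is not identically zero. The first assertion is Theorem 1 with $k=R=N=1$ and $\alpha=\frac12$, the center of the cube being absorbed in $f_0$.

Suppose the normalized risk tends to zero on a set of positive measure. This set fills a fraction $2\alpha>0$ of some cube. By Markov's inequality and Fatou's lemma, the probability in Theorem 1 then has lower limit at least $2\alpha$, whatever the value of $c$. This is a contradiction.

The dimension $\nu+1$ cannot be lowered. If $\nu$ periodic functions span the solutions of a linear recurrence of order $\nu$, then least squares on their span is a smoother of order $\nu$, and its risk on that span is $O(1/n)$.

Neither convexity nor the sign of the weights $\pi_S$ can be dispensed with. Take a finite set of vectors, no two of which agree in any coordinate. It is the set where a nonconvex penalty $\sum\varphi_j(g_{j-1},g_j)$, with values $0$ and $\infty$, is finite. A fine enough set of this kind gives risk $O(1/n)$ on the cube of Corollary 1. With signed weights, two splines can be combined into the multiplier $2/(1+x)-1/(1+2x)=1-O(x^2)$, which doubles the saturation.

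**5. Choice of the smoother from the data.** In practice several smoothers are computed and one is selected. For $s\ge2\nu$ let
$$W_s=\Big\{f=\sum a_je^{ijx}\ \text{real}:\ \sum(1+|j|)^{2s}|a_j|^2\le1\Big\}.$$
In the additive model, put
$$\mathscr R(n,N)=\inf\ \sup_{f\in W_s}E\|T_{\hat\imath}(y)-f\|^2 .$$
The infimum is over all lists $T_1,\dots,T_N$ of convex smoothers of order $\nu$ and all selection rules $\hat\imath=\hat\imath(y)$. The quantity $B=1+\log N$ measures the information in the selection. Constants may now depend on $s$.

THEOREM 2. *Let $s\ge2\nu$. There are constants $c,C$ such that, whenever $B\le cn^{1/(2s+1)}$,*
$$c\,\psi(n,B)\le\mathscr R(n,N)\le C\,\psi(n,B),\qquad\psi(n,B)=n^{-4\nu/(4\nu+1)}B^{-2(s-2\nu)/(4\nu+1)} .$$
*The lower bound holds even if $\hat\imath$ may depend on $f$ as well as $y$. The upper bound is attained with quadratic penalties.*

PROOF. For the lower bound, let $h_i$ vanish near $0$ and $2\pi$ and equal $x^i$ on an interval. Take $f_0=0$, $k=\lfloor B\rfloor$ and $R=c_1k^{-s}$. For $\theta\in[-1,1]^K$, the function $v_\theta$ is smooth and its $j$th derivative is $O(Rk^j)$. Hölder's inequality extends the corresponding Sobolev bound to non-integer orders, so $v_\theta\in W_s$ if $c_1$ is small. The restriction on $B$ gives $R^2n/k\ge C$ and $k\le n^{1/4}$. Theorem 1 applies with $\alpha=\frac12$, and its bound has the order of $\psi(n,B)$.

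For the upper bound, let $\tilde v_j$, $-n/2<j\le n/2$, denote the discrete Fourier coefficients of $v$, and put $[v]^2=\sum j^{4\nu}|\tilde v_j|^2$. Since $\tilde f_j=\sum_la_{j+ln}$, Schwarz's inequality gives $\sum(1+|j|)^{2s}|\tilde f_j|^2\le C$ for $f\in W_s$.

Let $(\nabla g)_j=(n/2\pi)(g_j-g_{j-1})$, and let $S_\lambda$ be the linear smoother with penalty $\frac12\lambda^{-2\nu}\|\nabla^\nu g\|^2$. It multiplies the $j$th coefficient by
$$\Big\{1+\Big(\frac n{\pi\lambda}\sin\frac{\pi j}n\Big)^{2\nu}\Big\}^{-1}.$$
Hence, for $\lambda\ge1$, we have $E\|S_\lambda\xi\|^2\le C\lambda/n$ and $\|v-S_\lambda v\|\le\lambda^{-2\nu}[v]$. For a fixed vector $u$, the penalty $\frac12\lambda^{-2\nu}\|\nabla^\nu(g-u)\|^2$ also has order $\nu$. Its smoother is $T_u(y)=u+S_\lambda(y-u)$, so
$$\|T_u(y)-f\|\le\|S_\lambda\xi\|+\lambda^{-2\nu}[u-f]. \tag{16}$$

An ellipsoid with semiaxes $O(j^{-\beta})$, $\beta>0$, is covered by $N$ balls of radius $O((1+\log N)^{-\beta})$; see [2], Section 1.3. Thus there are $N$ vectors $u$ such that each $f\in W_s$ satisfies $[u-f]\le CB^{-(s-2\nu)}$ for one of them. If $s=2\nu$, the vector $u=0$ suffices.

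Let $f^*$ be the projection of $y$ on the frequencies $|j|\le B$. Then
$$E[f^*-f]^2\le C\big(B^{4\nu+1}/n+B^{-2(s-2\nu)}\big)\le CB^{-2(s-2\nu)} .$$
Select the $u$ that minimizes $[u-f^*]$. By the triangle inequality and (16), the risk is at most
$$C\big(\lambda/n+\lambda^{-4\nu}B^{-2(s-2\nu)}\big).$$
The choice $\lambda^{4\nu+1}=nB^{-2(s-2\nu)}\ge1$ completes the proof.

At the upper end of the range of $B$, the order of $\psi$ is $n^{-2s/(2s+1)}$, the minimax rate among all estimators [16]. This value of $B$ also has the order of the metric entropy of $W_s$ at the minimax accuracy. So when $s>2\nu$, saturation is removed only if the choice of penalty carries, in order of magnitude, as much information as a description of $f$ itself.

A list of polynomial length gains at most a power of $\log n$. The same is true of a continuous multiplier. If $T_\lambda$ is the smoother (a) with penalty $\lambda J$, the condition for a minimum shows that
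$$T_\lambda(y)=T_{\lambda'}\big(y+(\lambda'/\lambda-1)(y-T_\lambda(y))\big).$$
By (4), $\|T_{\lambda'}(y)-f\|\le2\|T_\lambda(y)-f\|+\|\xi\|/n$ whenever $|\lambda'/\lambda-1|\le1/n$. Any choice of $\lambda$ between two fixed powers of $n$ is therefore matched by a list of length $O(n\log n)$.

**6. Estimation of the spectral density of a stationary Gaussian sequence.** Let $X_1,\dots,X_{2n+1}$ be observations on a stationary Gaussian sequence with mean zero, covariances $\gamma_u$ and spectral density $f(\omega)=\sum\gamma_ue^{iu\omega}$. Put
$$\omega_j=\frac{2\pi j}{2n+1},\qquad I_j=\frac1{2n+1}\Big|\sum_uX_ue^{iu\omega_j}\Big|^2,\qquad j=1,\dots,n .$$
Norms are now averages over these $n$ frequencies. Three kinds of estimate $\hat f$ are considered, each with its natural measure of error.

(i) *Smoothing the periodogram*, as in [5]. Here $\hat f=T(I)$ for a convex smoother $T$ of order $\nu$. The error is $\|\hat f-f\|$.

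(ii) *Smoothing the log periodogram*, as in Wahba [18]. Here $\log\hat f=T(y)$, where $y_j$ is $\log I_j$ plus Euler's constant. The error is $\|\log\hat f-\log f\|$.

(iii) *Penalizing Whittle's likelihood*, as in Pawitan and O'Sullivan [12]. Here $g=\log\hat f$ minimizes
$$n^{-1}\sum_j\{g_j+I_j\exp(-g_j)\}+J(g),$$
with $J$ a lower semicontinuous penalty of order $\nu$. The error is $\|f/\hat f-1\|$, and it is taken to be infinite if there is no minimizer.

THEOREM 3. *Let $s\ge2\nu$. There is $c>0$ with the following property. Suppose $B=1+\log N\le cn^{1/(2s+1)}$, and let $N$ estimates of any one of these kinds be given. Then there is a spectral density $f$, with $\frac12\le f\le2$ and $f-1\in W_s$, under which, with probability at least $\frac12$, all $N$ estimates have squared error at least $c\,\psi(n,B)$.*

PROOF. Take $h_i$, $k$, $R$ and $v_\theta$ as in the proof of Theorem 2. Put $v(\omega)=v_\theta((2n+1)\omega/n)$ on $[0,\omega_n]$ and $v=0$ on $[\omega_n,\pi]$, and extend $v$ to be even and periodic. Then $v(\omega_j)=v_\theta(x_j)$. Let $f=1+v$ for (i), and $f=\exp v$ for (ii) and (iii). The $j$th derivative of $f-1$ is $O(Rk^j)$, so $f$ lies in the stated class if $c_1$ is small. Let $\theta$ be uniform on $[-1,1]^K$.

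*Reduction to independent ordinates.* We use the comparison with a circulant covariance matrix, as in [4] and [6]. Write $n'=2n+1$. Let $P$ be the joint law of $\theta$ and $X$, and let $P^\circ$ be the law obtained on replacing $\gamma_u$ by $\sum_l\gamma_{u+ln'}$. Under $P^\circ$ we have $I_j=f(\omega_j)U_j$, with independent standard exponential $U_j$.

Both covariance matrices have their eigenvalues in $[\frac12,2]$. The sum of squares of the entries of their difference is at most
$$\sum_{|u|<n'}(n'-|u|)\Big(\sum_{l\ne0}|\gamma_{u+ln'}|\Big)^2\le2\sum_u|\gamma_u|\sum_u|u\gamma_u|\le C,$$
since $n'-|u|\le|u+ln'|$ and $s\ge2$. The Kullback–Leibler divergence of $P$ from $P^\circ$ is therefore bounded. For every event $F$ it follows that
$$P(F)\le\frac{C+\log2}{\log\{1/P^\circ(F)\}} .$$
It is thus enough to prove the conclusion of Theorem 1 under $P^\circ$, with $\alpha$ a small constant. Then $P(F)\le\frac12$ for the event $F$ that some estimate has small error, and the same bound holds for at least one $\theta$.

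For (i), this conclusion is Theorem 1 in the multiplicative model. For (ii), it is Theorem 1 in the additive model, since $\log U_j$ has finite variance and Fisher information one.

*Whittle's likelihood.* For (iii), put $y=\log I$ and
$$e(y)=\inf_g\Big\{\frac1n\sum_j\big(\exp(y_j-g_j)-(y_j-g_j)\big)+J(g)\Big\}.$$
The minimizers are those of (iii), and $e$ is convex. Suppose a minimizer $g$ exists at $y$, and put $r=f/\hat f-1$. Then
$$p=\exp(y-g)-1=(U-1)+Ur$$
is a subgradient of $J$ at $g$, and hence of $e$ at $y$. In particular, $e$ is finite everywhere. Define $D(\cdot,y)\ge0$ by means of this subgradient. Lemma 1 in case (a) used only that the fidelity term is a sum of convex functions of the pairs $(y_j,g_j)$. Lemmas 1 and 3 therefore remain true.

Define $\mathscr F$, $d$, $z$ and $\Omega$ for the vector $U$, as in the multiplicative model with the function $f_\theta$ replaced by one. Add to $\Omega$ the conditions that $\|U\|\le2$ and that, on every window, $\bar U\ge\frac12$ and $\overline{U^2}\le3$. By Chebyshev's inequality, these fail with probability at most $CM^2/n$. This is at most $Cn^{-1/5}$, since $M\le k(n/k)^{1/5}\le n^{2/5}$.

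Now follow the proof of Theorem 1, with this $r$ and with $b=\Pi p$. The bounds (12) follow from Lemma 5(i), as $p=\xi+r+\xi r$. When $\theta$ is varied we have $y'=y+v$, so the inequality $0\le D(y+v,y)\le(b'-b,\theta'-\theta)$ follows from convexity alone. The first half of the proof is then unchanged.

When $z$ is varied, $y'-y$ vanishes off the windows and equals $\log(\bar U'/\bar U)$ on the $l$th window. There it is at most $2\ell^{-1/2}|z_l'-z_l|$ in absolute value. Hence the vectors $y'-y$, $U(y'-y)$, $U'(y'-y)$ and $U'-U$ all have norm at most $C\varepsilon$. Since
$$p'-p=(U'-U)+U'r'-Ur,$$
we obtain
$$D(y,y')\le\langle p'-p,y'-y\rangle\le C\varepsilon^2 .$$
By (10) applied to $U$, and the uniform bound on $w_\chi$, we also have for $\chi\in[-1,1]^m$
$$\Big|\langle p'-p,w_\chi\rangle-\frac{\ell^{1/2}}n\sum_l(z_l'-z_l)\chi_l\Big|\le C\eta^2\varepsilon .$$
Inserting these two estimates in (14) gives (15). The rest of the proof of Theorem 1 applies as written, and the theorem follows.

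Only the lower bound is asserted in this section. For $N=1$ it has the order $n^{-4\nu/(4\nu+1)}$ found in [5] for the linear spline estimate. A nonlinear or spatially varying penalty may still resolve a sharp peak better than that spline does. On smooth spectra, no convex penalty of the same order improves the exponent, and neither does selection among polynomially many of them. Within this class of estimates a better exponent requires a higher order, which supports the advice of [5] and of Stein [15] to let $\nu$ vary along with the smoothing parameter.
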